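\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\pmin}{p_{\min,Q}}
\newcommand{\pmax}{p_{\max,Q}}
\newcommand{\eput}{\varepsilon^{(r)}_{\mathrm{put}}}
\newcommand{\esch}{\varepsilon^{(r)}_{\mathrm{sch}}}
\newcommand{\vol}{\operatorname{vol}}

\title{Average Error Bounds over the Hypercube:\\
the Exact Rate for Putinar type Representations\\
and a Separation from Schmüdgen type Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $n,m\ge2$ and consider the minimization over $Q:=[0,1]^n$ of a random polynomial of degree $m$, with independent uniform coefficients. We prove that the degree $r$ relaxation based on Putinar's Positivstellensatz is inexact with probability $\Theta(r^{-4})$, and that its mean error is $\Theta(r^{-8})$. For the relaxation based on Schmüdgen's Positivstellensatz, these quantities are $o(r^{-4})$ and $o(r^{-8})$. For quadratic polynomials in $n\ge4$ variables they are $\Theta(r^{-8})$ and $\Theta(r^{-12})$. Thus passing from the preordering to the quadratic module, as De Klerk, Laurent and Magron do, has an unavoidable cost on average, although both hierarchies have the worst-case rate $r^{-4}$ when $n,m\ge4$. The proofs combine a Fefferman--Phong decomposition, stopped before all variables are eliminated, with volume estimates for polynomials that are nearly minimal along several directions.
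\end{abstract}

\section{Introduction}

Let $p$ be a real polynomial of degree at most $m$ in $n$ variables and let $Q:=[0,1]^n$. We are interested in the problem
\begin{equation}\label{eq:pop}
\pmin:=\min_{x\in Q}p(x),
\end{equation}
and write $\pmax$ for the corresponding maximum. The Positivstellensätze of Putinar~\cite{Put} and Schmüdgen~\cite{Sch} each give a hierarchy of semidefinite lower bounds for~\eqref{eq:pop}, see Lasserre~\cite{Las}. The first uses $n+1$ sums of squares and the second uses $2^n$.

De Klerk and Laurent~\cite{dKL} bounded the error of the Schmüdgen hierarchy. They proposed to transfer such bounds to the Putinar hierarchy by certifying products of constraints up to an additive constant, and Magron~\cite{Mag} carried this out in every degree. We ask how far the resulting bound can be improved if it only has to hold on average, and whether the transfer must lose anything. We find the exact average rate of the Putinar hierarchy and show that it is strictly slower than that of the Schmüdgen hierarchy. The rate is dictated by the simplest product to be transferred, namely $x_1x_2$.

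\subsection{Preliminaries}

Let $\R_m[x]$ be the space of polynomials of degree at most $m$ and $\Sigma[x]$ the cone of sums of squares. Put $g_i:=x_i(1-x_i)$ and $g_I:=\prod_{i\in I}g_i$. The truncated preordering is
\[
T_r:=\Bigl\{\sum_{I\subseteq\{1,\dots,n\}}\sigma_Ig_I:\ \sigma_I\in\Sigma[x],\ \deg(\sigma_Ig_I)\le r\Bigr\},
\]
and the truncated quadratic module $M_r$ is obtained by allowing only $|I|\le1$. Both $x_i=x_i^2+g_i$ and $1-x_i=(1-x_i)^2+g_i$ lie in $M_2$. In particular, the degree $r$ preordering of the linear description of $Q$ lies between $T_r$ and $T_{r+n}$. The two errors are
\[
\eput(p):=\pmin-\sup\{\mu:p-\mu\in M_r\},\qquad
\esch(p):=\pmin-\sup\{\mu:p-\mu\in T_r\},
\]
so that $0\le\esch\le\eput$.

For $p=\sum_kp_kx^k$ we use the norm $L(p):=\max_k|p_k|\,k!/|k|!$ of~\cite{dKL,Mag}. The symbols $\PP$ and $\EE$ refer to the uniform distribution on the box $\cB:=\{p\in\R_m[x]:L(p)\le1\}$. Throughout, $n$ and $m$ are fixed. We write $u\asymp v$ if $u/v$ stays between two positive constants that depend only on $n$ and $m$.

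\subsection{Known error bounds}

De Klerk and Laurent proved that $\esch=O(1/r)$ on $\cB$. They conjectured that $x_1\cdots x_k+\frac1{k(k+2)}$ lies in the degree $k$ quadratic module of $[0,1]^k$ for every even $k$.

\begin{theorem}[Magron~\cite{Mag}]\label{th:magron}
Assume this conjecture. If $p\in\R_m[x]$ and $r=2^{nj}\ge m$ with $j\ge1$, then
\[
\eput(p)\le\frac32\binom{m+1}3n^{m+1}\frac{L(p)}{\log_2r}+\frac{\pmax-\pmin}{r+2}.
\]
\end{theorem}

Polak~\cite{Pol} showed that the conjectured constant is not the optimal one for $k=8$. Without the conjecture, Baldi and Slot~\cite{BS} obtained $\eput=O(1/r)$, and Gribling, De Klerk and Vera~\cite{GKV} obtained $O(\log^3r/r^2)$. The worst case was then settled in an announcement accompanied by formal proofs; see also~\cite{ZG} for the torus.

\begin{theorem}[{\cite[Theorems 2.10, 2.12 and 2.17]{Opt}}]\label{th:worst}
There are $C,r_0$, depending only on $n$ and $m$, such that $\eput(p)\le C(\pmax-\pmin)r^{-4}$ for all $p\in\R_m[x]$ and $r\ge r_0$. The order $r^{-4}$ is attained by $\eput$ for a quartic in two variables, and by $\esch$ for a quartic in four variables.
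\end{theorem}

For $n,m\ge4$ the worst-case rate therefore does not distinguish the two hierarchies. Typical instances behave better. Nie~\cite{Nie} proved that convergence is generically finite, and Huang~\cite{Hua} bounded the order of exactness in terms of condition numbers. The work closest to ours is~\cite{Sph}. It shows that for Gaussian forms on the sphere the mean error is polynomially smaller than the worst-case error, but does not decay faster than every power. On the sphere there are no corners, and the quadratic module coincides with the preordering.

\subsection{Average error bounds for Putinar and Schmüdgen type representations}

Our first result gives matching upper and lower bounds for the quadratic module.

\begin{theorem}\label{th:put}
Let $n,m\ge2$. For all sufficiently large $r$, one has:
\begin{enumerate}[noitemsep,topsep=2pt,label={(\roman*)}]
\item $\PP(\eput>0)\asymp r^{-4}$.
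\item $\EE\,\eput\asymp r^{-8}$.
\item $\PP(p\notin M_r\mid\pmin>0)\asymp r^{-8}$.
\end{enumerate}
\end{theorem}

Thus, on average, the rate $1/\log r$ of Theorem~\ref{th:magron} can be improved to $r^{-8}$ and no further. By (i), the first exact order has a finite moment of order $s>0$ if and only if $s<4$. The preordering does strictly better.

\begin{theorem}\label{th:sch}
Let $n,m\ge2$, and consider the three quantities
\[
\PP(\esch>0),\qquad\EE\,\esch,\qquad\PP(p\notin T_r\mid\pmin>0)
\]
as $r\to\infty$.
\begin{enumerate}[noitemsep,topsep=2pt,label={(\roman*)}]
\item They are $o(r^{-4})$, $o(r^{-8})$ and $o(r^{-8})$, respectively.
\item If $n\ge4$, they are $\Omega(r^{-8})$, $\Omega(r^{-12})$ and $\Omega(r^{-12})$.
\item If $n\ge4$ and $m=2$, they are $\Theta(r^{-8})$, $\Theta(r^{-12})$ and $\Theta(r^{-12})$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Sect.~\ref{sec:proof}, and Table~\ref{table} compares them with the worst case. The errors are positively homogeneous in $p$, so integration in polar coordinates gives the same statements for any nondegenerate centered Gaussian distribution. Our constants are not explicit, and we do not determine the exact Schmüdgen rates when $m\ge3$ or $n\le3$.

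\begin{table}[ht]
\centering
\caption{Worst-case and average behavior of the degree $r$ relaxations}\label{table}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll|ccc}
\hline
Representation&Range&Worst error~\cite{Opt}&$\PP(\text{inexact})$&Mean error\\
\hline\hline
Putinar&$n\ge2,\ m\ge2$&$O(r^{-4})$&$\Theta(r^{-4})$&$\Theta(r^{-8})$\\
\hline
Schmüdgen&$n\ge2,\ m\ge2$&$O(r^{-4})$&$o(r^{-4})$&$o(r^{-8})$\\
&$n\ge4,\ m=2$&$O(r^{-4})$&$\Theta(r^{-8})$&$\Theta(r^{-12})$\\
\hline
\end{tabular}
\end{table}

The exponents have a simple explanation. With probability about $r^{-2}$, a given constraint and its Lagrange multiplier are both of size $O(r^{-2})$ at the minimizer. The quadratic module tolerates one such constraint but not two, because it does not contain $x_1x_2$. For quadratic objectives the preordering tolerates three but not four, because of the Horn matrix. When $d$ such constraints are needed, failure has probability $r^{-2d}$ and costs $r^{-4}$.

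\section{Proof of the main results}\label{sec:proof}

We treat two cases in parallel:
\[
\text{(P)}\quad d:=2,\ \ \cK_r:=M_r,\qquad\qquad\text{(S)}\quad d:=4,\ \ \cK_r:=T_r.
\]
Statements that involve $d$ assume $n\ge d$. The letters $c,C$ denote positive constants that depend only on $n$, $m$ and any parameters declared fixed. We write $\|\cdot\|$ for the maximum norm of a vector and $\|\cdot\|_Q$ for the supremum norm on $Q$.

We substitute $x_i=x(\theta_i):=\sin^2(\theta_i/2)$ and put $\hat p(\theta):=p(x(\theta))$. This function is even and $2\pi$-periodic in each variable, and $\sin^2\theta_i=4g_i$. For $a\in Q$, let $\theta^a\in[0,\pi]^n$ be its preimage. The identity $x(\theta)-x(\vartheta)=\sin\frac{\theta-\vartheta}2\sin\frac{\theta+\vartheta}2$ gives
\begin{equation}\label{eq:metric}
|x(\theta)-x(\vartheta)|\asymp|\theta-\vartheta|\,(\sin\vartheta+|\theta-\vartheta|)\qquad(\theta,\vartheta\in[0,\pi]).
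\end{equation}

Let $D_R$ be the Dirichlet kernel of degree $R\ge1$, normalized by $D_R(0)=1$. The function
\[
1-(1-D_R(\theta-\vartheta))(1-D_R(\theta+\vartheta))
\]
is even in $\theta$ and in $\vartheta$. Hence it is a polynomial $P_R(x,y)$ of degree at most $2R$ in each of $x=x(\theta)$ and $y=x(\vartheta)$. It satisfies $P_R(x,x)=1$, and $|P_R|\le C(1+R|\theta-\vartheta|)^{-1}$ for $\theta,\vartheta\in[0,\pi]$. Thus $\psi_a(x):=\prod_iP_R(x_i,a_i)^4$ is a square with
\begin{equation}\label{eq:psi}
\psi_a(a)=1,\qquad\hat\psi_a(\theta)\le C(1+R\|\theta-\theta^a\|)^{-4}\quad(\theta\in[0,\pi]^n).
\end{equation}

We use two classical facts on quadratic forms that are copositive, that is, nonnegative on the nonnegative orthant. In at most four variables, such a form is the sum of a positive semidefinite form and a form with nonnegative coefficients (Diananda~\cite{Dia}). The Horn form $(\sum_iX_i)^2-4\sum_iX_iX_{i+1}$, with $i\in\Z/5\Z$, is copositive but lies outside the closed cone of such sums~\cite{HN}.

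\subsection{Lower bounds}

The use of Markov's inequality for degree lower bounds goes back to Stengle~\cite{Ste}; see also~\cite{BS}. Here it is applied to a whole box of polynomials.

\begin{lemma}\label{le:lower}
Let $m\ge2$ and $r\ge1$. In both cases (P) and (S),
\[
\PP(\pmin>0,\ p\notin\cK_r)\ge cr^{-2d-4}.
\]
Moreover, the error of the relaxation is at least $cr^{-4}$ with probability at least $cr^{-2d}$.
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the cone of polynomials $s+\sum_{1\le|I|\le d/2}\mu_IX^I$ in $X_1,\dots,X_d$, where $s$ has degree at most two and is nonnegative on $\R^d$, $\mu_I\ge0$ and $X^I:=\prod_{i\in I}X_i$. There is a quadratic $q_0\notin\mathcal D$ with $q_0\ge c(1+\|X\|)^2$ on $\R_+^d$. In case (P), take $q_0:=1+X_1^2+3X_1X_2+X_2^2$, whose leading form is indefinite. In case (S), add a small positive multiple of $\sum_iX_i^2$ to the Horn form and set $X_0=1$.

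Let $0<\tau\le1$, $\lambda:=\tau/r^2$ and $x':=(x_1,\dots,x_d)$. Consider the polynomials
\begin{equation}\label{eq:family}
p=\lambda^2q(x'/\lambda)+\sum_{i>d}x_i+v(x).
\end{equation}
Here $q$ is a quadratic whose coefficients are within $\tau$ of those of $q_0$. The polynomial $v\in\R_m[x]$ has coefficients in $[-\tau,\tau]$, and contains no monomial of degree at most two in $x'$ alone. On $Q$ one has $|v|\le C\tau(\|x'\|^2+\sum_{i>d}x_i)$. Hence $\pmin\ge c\lambda^2$ when $\tau$ is small.

We claim that if $\tau$ is small enough, independently of $r$, then no polynomial~\eqref{eq:family} lies in $\cK_r$. Otherwise, take a sequence of counterexamples with $\tau\to0$, and set $x_i=0$ for $i>d$ in their certificates. Each remaining term $\sigma_Ig_I$ lies between $0$ and $C(\lambda+\|x'\|)^2$ on $[0,1]^d$. Take $\psi_0$ in $d$ variables with $R=r$. By~\eqref{eq:psi}, $\psi_0\le C(1+r^2\|x'\|)^{-2}$, so that $0\le\psi_0\sigma_Ig_I\le Cr^{-4}$ on $[0,1]^d$. Put
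\[
U_I(X):=\lambda^{-2}(\psi_0\sigma_Ig_I)(\lambda X).
\]
Repeated use of Markov's inequality gives $|\partial^\alpha U_I(0)|\le C\tau^{-2}(C\tau)^{|\alpha|}$. Thus the part of $U_I$ of degree at least three tends to zero locally uniformly on $\R^d$. In the same way, $\psi_0(\lambda X)\to1$.

The $U_I$ are bounded on $[0,1]^d$. Along a subsequence they therefore converge to polynomials $V_I$ of degree at most two, and $\sum_IV_I=q_0$. The sign of $g_I$ shows that $X^IV_I\ge0$ on $\R^d$. So $V_I$ is $X^I$ times a globally nonnegative polynomial of degree at most $2-|I|$, which is constant if $I\neq\emptyset$ and zero if $|I|>2$. This gives $q_0\in\mathcal D$, a contradiction.

Fix such a $\tau$. After multiplication by a small constant, the family~\eqref{eq:family} is a box in $\cB$. Its side is of order $\lambda^2$ for the constant term, $\lambda$ for the coefficients of $x_1,\dots,x_d$, and $1$ otherwise. This proves the first bound. Each member has error at least $\pmin\ge c\lambda^2$. Since the error does not depend on the constant term, the second bound follows.
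\end{proof}

\subsection{From smooth squares to exact certificates}

\begin{lemma}\label{le:bounded}
If $\deg E\le R$, then $C\|E\|_Q+E\in M_{6nR}$.
\end{lemma}

\begin{proof}
Assume $\|E\|_Q=1$. Let $y_0,\dots,y_{3R}$ be the Chebyshev nodes of $[0,1]$ and $\Lambda_0,\dots,\Lambda_{3R}$ their Lagrange polynomials. On $[0,1]$ one has Fejér's classical inequality $\sum_j\Lambda_j^2\le2$. The nodes are equally spaced in angle, so also $\sum_jP_R(\cdot,y_j)^2\le C$. Interpolating $y\mapsto E(y)\prod_iP_R(x_i,y_i)$ on the product grid and setting $y=x$ gives
\[
E=\sum_{j\in\{0,\dots,3R\}^n}E(y_{j_1},\dots,y_{j_n})U_jV_j,\qquad
U_j:=\prod_i\Lambda_{j_i}(x_i),\quad V_j:=\prod_iP_R(x_i,y_{j_i}).
\]
Hence $E+\frac12\sum_j(U_j^2+V_j^2)$ is a sum of squares. Each of $\sum_jU_j^2$ and $\sum_jV_j^2$ has the form $\prod_is(x_i)$, where $s$ is a sum of squares of degree at most $6R$ with $s\le C$ on $[0,1]$. Finally,
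\[
C^n-\prod_is(x_i)=\sum_iC^{n-i}(C-s(x_i))\prod_{l<i}s(x_l)\in M_{6nR}
\]
by the Markov--Lukács theorem applied to $C-s$.
\end{proof}

To obtain exactness we must absorb errors without adding a constant. For $a\in Q$ and $0<\delta\le1$, define
\[
\ell_i:=\delta(\sin\theta^a_i+\delta),\qquad u_i:=\frac{x_i-a_i}{\ell_i},\qquad
W_{a,\delta}:=\delta^4\Bigl(\sum_iu_i^2+\sum_{i:\,a_i=0}u_i-\sum_{i:\,a_i=1}u_i\Bigr).
\]
This polynomial is nonnegative on $Q$, vanishes at $a$, and has $L(W_{a,\delta})\le C$. With $s:=\|\theta-\theta^a\|/\delta$, \eqref{eq:metric} gives
\begin{equation}\label{eq:W}
\hat W_{a,\delta}(\theta)\le C\delta^4(1+s)^4\quad(\theta\in\R^n),\qquad
\hat W_{a,\delta}(\theta)\ge c\delta^4s^2\quad(\theta\in[0,\pi]^n,\ s\ge1).
\end{equation}

\begin{lemma}\label{le:absorb}
Let $R\ge1/\delta$ and $\deg E\le R$. Assume that $E(a)=0$, and that $\partial_iE(a)=0$ whenever $0<a_i<1$. Then $E+tW_{a,\delta}\in M_{6nR+2}$ for every $t\ge CR^4\|E\|_Q$.
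\end{lemma}

\begin{proof}
Let $\deg F\le R$. The divided difference $(F-F|_{x_i=a_i})/(x_i-a_i)$ is bounded on $Q$ by $CR^2\|F\|_Q$, by Markov's inequality. It is also bounded by $CR\|F\|_Q/\sin\theta_i^a$, by Bernstein's inequality for $\hat F$ and~\eqref{eq:metric}. Hence
\[
\|(F-F|_{x_i=a_i})/u_i\|_Q\le C(R\delta)^2\|F\|_Q.
\]
Expanding twice about $a$, one variable at a time, we obtain
\[
E=\sum_i\beta_iu_i+\sum_{i,j}u_iu_jE_{ij},\qquad|\beta_i|,\ \|E_{ij}\|_Q\le C(R\delta)^4\|E\|_Q.
\]
Here $\beta_i=\ell_i\partial_iE(a)$ vanishes unless $a_i\in\{0,1\}$. Since $x_i,1-x_i\in M_2$, the linear terms are absorbed by those of $tW_{a,\delta}$. For $\kappa:=C(R\delta)^4\|E\|_Q$ with $C$ large, Lemma~\ref{le:bounded} gives
\[
u_iu_jE_{ij}+\frac\kappa2(u_i^2+u_j^2)=\frac{(u_i+u_j)^2}4(\kappa+E_{ij})+\frac{(u_i-u_j)^2}4(\kappa-E_{ij})\in M_{6nR+2}.
\]
Summing over $i$ and $j$ finishes the proof.
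\end{proof}

A \emph{$(\delta,A)$-decomposition} of $\hat f$ is a finite sum $\hat f=\sum_jh_j^2$ of squares of smooth real $2\pi$-periodic functions with the following two properties. Each $h_j$ is even or odd in each variable, and odd in at most two. Moreover, at every point,
\begin{equation}\label{eq:symbol}
\sum_j|\partial^\alpha h_j|\,|\partial^\beta h_j|\le A\delta^{4-|\alpha|-|\beta|}\qquad(|\alpha|,|\beta|\le33,\ \ |\alpha|+|\beta|\ge4).
\end{equation}
The decomposition is \emph{of Putinar type} if each $h_j$ is odd in at most one variable. We turn it into a polynomial certificate by truncating the Fourier series of the $h_j$, as in Bach and Rudi~\cite{BR}, and then restoring the zero of $f$.

\begin{lemma}\label{le:approx}
Fix $A$, and let $0<\delta\le1$ and $R\ge1/\delta$. Suppose that $f(a)=0$ for some $a\in Q$ and that $\hat f$ has a $(\delta,A)$-decomposition. Then there is $\sigma\in T_{20nR}$ with
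\[
\sigma(a)=0,\qquad\|f-\sigma\|_Q\le C\delta^4(R\delta)^{-31}.
\]
If the decomposition is of Putinar type, then $\sigma\in M_{20nR}$.
\end{lemma}

\begin{proof}
Let $\Phi$ be a real Schwartz function, even in each variable, whose Fourier transform is supported in $[-1,1]^n$ and equals $1$ near $0$. Let $\Pi$ be convolution with $R^n\Phi(R\,\cdot)$. Then $\Pi h_j$ is a trigonometric polynomial of degree at most $R$ in each variable, with the parities of $h_j$. Put $e_j:=\Pi h_j-h_j$ and $\epsilon:=(R\delta)^{-31}$.

Let $31\le|\alpha|\le33$. By~\eqref{eq:symbol}, the vector $(\partial^\alpha h_j)_j$ has Euclidean norm at most $C\delta^{2-|\alpha|}$, and each vector of second derivatives has norm at most $C$. Expanding $h_j(\theta)$ to first order at a point $\zeta$, and using~\eqref{eq:symbol} again, gives
\[
\sum_j|h_j(\theta)|\,|\partial^\alpha h_j(\zeta)|\le C\delta^{4-|\alpha|}(1+\|\theta-\zeta\|/\delta)^2.
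\]
All moments of $\Phi$ of positive order vanish. For $|\gamma|\le2$, Taylor's formula therefore gives
\[
|\partial^\gamma e_j(\vartheta)|\le CR^{-31}\sum_{|\alpha|=31+|\gamma|}\int_{\R^n}\int_0^1|\Phi(y)|\,\|y\|^{31}\,|\partial^\alpha h_j(\vartheta-ty/R)|\,dt\,dy.
\]
It follows that the numbers $v_j:=\delta^{|\gamma|}|\partial^\gamma e_j(\vartheta)|$ satisfy, for all $\theta$,
\begin{equation}\label{eq:v}
\sum_jv_j^2\le C\epsilon\delta^4,\qquad\sum_j|h_j(\theta)|\,v_j\le C\epsilon\delta^4(1+\|\theta-\vartheta\|/\delta)^2.
\end{equation}

Since $f(a)=0$, every $h_j$ vanishes at $\theta^a$. Let $S$ be the set of variables in which $h_j$ is odd, and define
\[
k_j(\theta):=e_j(\theta^a)\,\hat\psi_a(\theta)\prod_{i\in S}\frac{\sin\theta_i}{\sin\theta^a_i}.
\]
If a denominator vanishes, then $e_j(\theta^a)=0$ by parity and we put $k_j:=0$. The function $\Pi h_j-k_j$ vanishes at $\theta^a$ and equals $\prod_{i\in S}\sin\theta_i$ times a polynomial in $x$. Thus $\hat\sigma:=\sum_j(\Pi h_j-k_j)^2$ defines an element of the required cone with $\sigma(a)=0$.

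It remains to bound $k_j$. Let $S':=\{i\in S:\sin\theta_i^a\le\delta\}$. The function $e_j$ vanishes when $\theta_i\in\pi\Z$ for some $i\in S'$. Integrating from the nearest such hyperplanes, we see that $|e_j(\theta^a)|\prod_{i\in S'}(\delta/\sin\theta^a_i)$ is at most $C\bar v_j$, where $\bar v_j$ is a mean of $\delta^{|S'|}|(\prod_{i\in S'}\partial_i)e_j|$ over points within $2\delta$ of $\theta^a$. The averaging measure depends only on $S$, so the $\bar v_j$ satisfy~\eqref{eq:v} with $\vartheta=\theta^a$. By~\eqref{eq:psi}, $|S|\le2$ and $|\sin\theta_i|\le\sin\theta_i^a+\|\theta-\theta^a\|$, we get
\[
|k_j(\theta)|\le C\bar v_j(1+\|\theta-\theta^a\|/\delta)^{-2}\qquad(\theta\in[0,\pi]^n).
\]
Now~\eqref{eq:v} bounds $\hat\sigma-\hat f=\sum_j\bigl(2h_j(e_j-k_j)+(e_j-k_j)^2\bigr)$ by $C\epsilon\delta^4$ in absolute value.
\end{proof}

\subsection{Flatness is the only obstruction to a decomposition}

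Let $G\ge0$ be a function of at least $d$ real variables. We call $G$ \emph{$(\delta,A)$-flat at $z$} if the projection of the set
\[
\{\theta:\ \|\theta-z\|\le A\delta,\ \ G(\theta)\le A\delta^4\}
\]
onto some $d$ of the coordinates contains a closed axis-parallel cube of side $\delta/A$. We call $G$ $(\delta,A)$-flat if this holds at some $z$. The property persists when $A$ increases.

The next proof follows the induction on the number of variables of Fefferman and Phong~\cite{FP}. Bounds on products of derivatives, similar to~\eqref{eq:symbol}, appear in~\cite{LM}. The important point here is that the induction can stop at $d-1$ variables, where no further subdivision into small scales is needed.

\begin{lemma}\label{le:FP}
Consider case (P), or case (S) with $m=2$. For every $L_0$ there is $A$ with the following property. If $f\in\R_m[x]$ is nonnegative on $Q$, $L(f)\le L_0$ and $0<\delta\le1$, then $\hat f$ is $(\delta,A)$-flat or has a $(\delta,A)$-decomposition. In case (P) the decomposition is of Putinar type.
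\end{lemma}

\begin{proof}
Write $B(z,\rho)\subset\R^\nu$ and $\Delta(z,\rho)\subset\mathbb C^\nu$ for the open cube and polydisc with center $z$ and radius $\rho$. A cube is \emph{dyadic} if $\rho=2^{-j}\pi$ for an integer $j\ge0$ and $z\in\rho\Z^\nu$. Its \emph{mirror variables} are the $\theta_i$ with $z_i\in\pi\Z$, and parity in such a variable refers to reflection about $z_i$. No other variable takes a value in $\pi\Z$ on the cube. A function on the cube is \emph{admissible} if it is even or odd in each mirror variable, and odd in at most $d/2$ of them. We prove the following for $d-1\le\nu\le n$.

\smallskip\noindent
\textbf{Claim.} \emph{For every $K$ there is $A$ such that the following holds. Let $B(z,\rho)\subset\R^\nu$ be dyadic and $0<\delta\le K\rho$. Let $G$ be holomorphic on $\Delta(z,\rho)$ with $|G|\le K\rho^4$, nonnegative on $B(z,\rho)$, and even in the mirror variables. In case (S), assume that $G=\hat q$ with $\deg q\le2$. Then either $\nu\ge d$ and $G$ is $(\delta,A)$-flat, or $G$ has a local decomposition. This means that on $B(z,3\rho/4)$ it is a finite sum of squares of smooth admissible functions which satisfy~\eqref{eq:symbol}, and also the analogous bound $A\rho^{4-|\alpha|-|\beta|}$ for $|\alpha|+|\beta|<4$.}

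\smallskip\noindent
\emph{Gluing.} Consider a finite family of dyadic cubes $B(w,s)\subset B(z,\rho)$ with $s\ge c\delta$, invariant under the mirror reflections of $B(z,\rho)$. Assume that intersecting members have comparable radii, so that the overlap is bounded. Assume also that the closed cubes $\bar B(w,s/2)$ cover $B(z,3\rho/4)$. Then local decompositions for all members give one for $B(z,\rho)$, as follows.

Let $\chi$ be smooth, even in each variable, equal to $1$ on $\bar B(0,1/2)$ and supported in $B(0,3/4)$. Divide the functions $\chi((\theta-w)/s)$ by the square root of the sum of their squares. This gives functions $\phi_{w,s}$ on $B(z,3\rho/4)$ with $\sum\phi_{w,s}^2=1$ and $|\partial^\alpha\phi_{w,s}|\le Cs^{-|\alpha|}$. Choose one cube in each orbit of the reflections, and multiply its functions $h_j$ by $\phi_{w,s}$. Extend the products by even reflection in those mirror variables of $B(z,\rho)$ that are not mirror variables of $B(w,s)$. The reflected supports are disjoint, so we obtain admissible functions whose squares sum to $G$. The bounds follow from Leibniz's rule, the bounded overlap and $c\delta\le s\le\rho$.

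\smallskip\noindent
\emph{Base of case (P): $\nu=1$.} Put $F(y):=\rho^{-4}G(z+\rho y)$ and assume $F\not\equiv0$. Choose a disc centered at $0$, of radius between $7/8$ and $1$, with no zero of $F$ on its boundary. The zeros inside split into conjugate pairs, because real zeros have even multiplicity. Let $b$ be the Blaschke product of this disc with one zero from each pair, and put $b^*(y):=\overline{b(\bar y)}$.

The function $F/(bb^*)$ has no zeros, is positive on the real diameter, and is bounded by $K$. So it equals $u^2$, with $u$ holomorphic and real on the diameter. There $F=(\operatorname{Re}bu)^2+(\operatorname{Im}bu)^2$, and Cauchy's estimates bound the derivatives of $bu$ on $[-3/4,3/4]$ in terms of $K$ alone. If $F$ is even, replace each of the two functions by its even part and its odd part, which preserves the sum of squares. Scaling back gives $|h_j^{(l)}|\le C\rho^{2-l}$, which suffices since $\delta\le K\rho$.

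\smallskip\noindent
\emph{Base of case (S): $\nu=3$.} By gluing, it suffices to treat the dyadic cubes $B(w,s)$ with $\|w-z\|\le3\rho/4$, where $s/\rho$ is a small constant. By symmetry, assume $w\in[0,\pi/2]^3$. Let $\xi_i$ be the increasing affine function of $x_i$ that maps $x([w_i-s,w_i+s])$ onto $[0,1]$, and put $\xi_0:=4-\xi_1-\xi_2-\xi_3$. By~\eqref{eq:metric}, the simplex $\{\xi_0,\dots,\xi_3\ge0\}$ lies in the image of $B(w,Cs)\subset B(z,\rho)$. Hence $0\le q\le Cs^4$ on it. Writing $q$ as a form in $\xi=(\xi_0,\dots,\xi_3)$, Diananda's theorem gives
\begin{equation}\label{eq:diananda}
q=\xi^{\top}N\xi+\sum_{i<j}\mu_{ij}\xi_i\xi_j,\qquad N\succeq0,\quad\mu_{ij}\ge0.
\end{equation}
Each term lies between $0$ and $q$ on the simplex, so $N$ and the $\mu_{ij}$ are $O(s^4)$.

If $w_i=0$, then $\xi_i$ is the square of the odd function $\sin(\theta_i/2)/\sin(s/2)$. All the other $\xi_i$, including $\xi_0$, are at least $c$ on $B(w,3s/4)$, by~\eqref{eq:metric}. Thus every $\xi_i$ has a smooth square root there whose derivatives of order $l$ are $O(s^{-l})$. So~\eqref{eq:diananda} yields a local decomposition.

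\smallskip\noindent
\emph{Induction step: $\nu\ge d$.} After multiplying $G$ by a small constant, Cauchy's estimates give $|\partial^\alpha G|\le(\rho/16)^{4-|\alpha|}$ on $\Delta(z,15\rho/16)$ for $|\alpha|\le4$. On this polydisc put
\[
\omega(\theta):=\max_{|\alpha|\le3}|\partial^\alpha G(\theta)|^{1/(4-|\alpha|)}\le\rho/16.
\]
Taylor's formula gives
\begin{equation}\label{eq:slow}
\omega(\theta)\le C(\omega(\vartheta)+\|\theta-\vartheta\|).
\end{equation}
If $\omega\le\delta$ at a point of $B(z,3\rho/4)$, then $G\le C\delta^4$ on a cube of radius $c\delta$ about that point, and $G$ is flat. So assume $\omega>\delta$ on $B(z,3\rho/4)$.

Let $\eta$ be a small constant. For each $\theta\in B(z,3\rho/4)$, take all dyadic cubes $B(w,s)$ with $\eta\omega(\theta)/2<s\le\eta\omega(\theta)$ and $\|w-\theta\|\le s/2$. By~\eqref{eq:slow}, this family satisfies the gluing hypotheses, and $s$ is comparable to $\eta\omega(w)$ with constants independent of $\eta$. Fix a member and put $F(y):=\omega(w)^{-4}G(w+\omega(w)y)$. This function is holomorphic on $\Delta(0,1)$, is bounded there by $C$ in view of~\eqref{eq:slow}, is nonnegative on $B(0,1)$, and has $\max_{|\alpha|\le3}|\partial^\alpha F(0)|=1$. By Montel's theorem, the functions with these properties form a compact set.

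Let $F_0$ belong to this set. If $F_0(0)>0$, then all $F$ near $F_0$ have a bounded holomorphic square root on a fixed polydisc about $0$. If $F_0(0)=0$, then the gradient vanishes at $0$ and the Hessian is positive semidefinite. The Hessian is not zero, since nonnegativity would then force the third derivatives to vanish too. Hence $\partial_i^2F_0(0)>0$ for some $i$. Let $y'$ denote the other variables. For all $F$ near $F_0$ and all $y'$ in a fixed small polydisc, Rouché's theorem gives a unique small solution $y_i=\varphi(y')$ of $\partial_iF=0$. On a fixed polydisc about $0$ we then have
\begin{equation}\label{eq:split}
F=\bigl((y_i-\varphi)u\bigr)^2+F(\varphi(y'),y'),\qquad
u^2:=\int_0^1(1-t)\,\partial_i^2F(\varphi+t(y_i-\varphi),y')\,dt,
\end{equation}
with $\varphi$ and $u$ bounded and holomorphic, and $\operatorname{Re}u>0$. By uniqueness, $\varphi$ is real at real points and even in the remaining mirror variables of $B(w,s)$, and $\varphi=0$ if $y_i$ is itself a mirror variable. So $(y_i-\varphi)u$ is admissible.

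By compactness, one radius and one bound work for all $F$. We fix $\eta$ so small that the square root or the splitting~\eqref{eq:split} is valid on the polydisc corresponding to $\Delta(w,2s)$. In the original variables, the function being squared has derivatives of order $l$ bounded by $Cs^{2-l}$ on $B(w,s)$.

The last term of~\eqref{eq:split} is the restriction $G_1$ of $G$ to a graph with Lipschitz constant at most $C$. It satisfies the hypotheses of the Claim on $\Delta(w',s)$, in $\nu-1$ variables and with a new constant $K$. In case (S) we must also check that it is quadratic in $x$. The product $\partial_iG=\frac12\sin\theta_i\cdot(\partial_iq)(x(\theta))$ vanishes on the graph, so one of its holomorphic factors vanishes identically there. If it is the first, then $x_i$ is constant on the graph. If it is the second, then $\partial_i^2G\ne0$ forces $\partial_i^2q\ne0$, and $x_i$ is an affine function of the other $x_l$. In both cases $G_1$ has the required form.

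If some $G_1$ is flat, lifting to its graph shows that $G$ is flat, with a larger constant. Otherwise, the induction hypothesis and gluing prove the Claim.

\smallskip
Finally, apply the Claim to $\hat f$ on the cubes $B(z,\pi)$ with $z\in\{0,\pi\}^n$, and glue periodically with the same cutoffs. For a $2\pi$-periodic function, parity about $\pi$ is the same as parity about $0$.
\end{proof}

\subsection{Volume estimates}

Freeze all coefficients of $p$ except those of $1$, $x_i$ and $x_i^2$, $i=1,\dots,n$. Let $\vol$ be Lebesgue measure on the resulting affine space, and let $b_i$ denote the coefficient of $x_i$. The bounds below are uniform in the frozen coefficients, so they also hold for $\PP$. Define
\[
\cF(\delta,A):=\{p:\ L(p)\le A,\ \ \hat p-\pmin\text{ is }(\delta,A)\text{-flat}\}.
\]

\begin{lemma}\label{le:volume}
Fix $A\ge1$. For $0<\delta\le1$, one has $\vol\cF(\delta,A)\le C\delta^{2d}$.
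\end{lemma}

\begin{proof}
Divide $[0,\pi]$ into $\lceil2\pi A/\delta\rceil$ equal intervals. By~\eqref{eq:metric}, the $j$th interval from the nearer endpoint has an image $J\subset[0,1]$ of length $|J|\ge cj\delta^2$. If $p\in\cF(\delta,A)$, there are a set $I$ of $d$ indices and a product $\prod_{i\in I}J_i$ of such images on which
\begin{equation}\label{eq:cell}
\pmin\le\min_{(x_l)_{l\notin I}\in[0,1]^{n-d}}p(x)\le\pmin+A\delta^4.
\end{equation}
Fix $I$, the $J_i$, and all coefficients except those of $x_i$ and $x_i^2$ for $i\in I$. These terms pass through the partial minimum. So if two polynomials satisfy~\eqref{eq:cell} and differ by $\sum_{i\in I}(\beta_ix_i+\gamma_ix_i^2)$, each summand has oscillation at most $2A\delta^4$ on $J_i$. With $\bar x_i$ the midpoint of $J_i$, this gives
\begin{equation}\label{eq:osc}
|\gamma_i|\le C\delta^4|J_i|^{-2},\qquad|\beta_i+2\gamma_i\bar x_i|\le C\delta^4|J_i|^{-1}.
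\end{equation}
This region has area at most $C\delta^8|J_i|^{-3}\le C\delta^2j_i^{-3}$. Hence the given product contributes a volume at most $C\delta^{2d}\prod_{i\in I}j_i^{-3}$. The sum over all $j_i$ converges.
\end{proof}

The minimum $\pmin$ is a concave function of $b=(b_1,\dots,b_n)$, and every minimizer is a supergradient. So almost every $p$ has a unique minimizer $a(p)=\nabla_b\pmin$, and from now on we ignore the exceptional null set. Define the \emph{slack}
\[
t_\delta(p):=\max\{t\ge0:\ p-\pmin\ge tW_{a(p),\delta}\text{ on }Q\}.
\]
The next lemma shows that small slack is rare even among flat polynomials. This is what keeps logarithmic factors out of our bounds.

\begin{lemma}\label{le:slack}
Fix $A\ge1$. For $0<\delta\le1$ and $t>0$, one has
\[
\vol\{p\in\cF(\delta,A):t_\delta(p)<t\}\le C\delta^{2d}t^{1/3}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{le:volume} we may assume that $D:=t^{-1/6}$ is large. Let $z$ range over a maximal $\delta$-separated subset of $[0,\pi]^n$, and put $W_z:=W_{x(z),\delta}$. Let $\cF_z(A)$ consist of the members of $\cF(\delta,A)$ that are $(\delta,A)$-flat at $z$. The sets $\cF_z(A+1)$ cover $\cF(\delta,A)$.

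By~\eqref{eq:W}, for each fixed $A'$ there is $A''$ with $\cF_z(A')+sW_z\subset\cF_z(A'')$ for $0\le s\le1$. Moreover, every minimizer $a$ of a member of $\cF_z(A')+W_z$ has $W_z(a)\le C\delta^4$, and hence $\|\theta^a-z\|\le C\delta$. These translates therefore have bounded overlap, and Lemma~\ref{le:volume} gives
\begin{equation}\label{eq:sumz}
\sum_z\vol\cF_z(A')\le C\delta^{2d}\qquad\text{for each fixed }A'.
\end{equation}

\emph{Distant minimizers.} Let $Y_z$ be the set of $p\in\cF_z(A+1)$ with $\|\theta^{a(p)}-z\|>D\delta$. Suppose that $p$ and $p+sW_z$ both lie in $Y_z$, with $s>0$. Then~\eqref{eq:W} gives
\[
\pmin+csD^2\delta^4\le\min_Q(p+sW_z)\le\pmin+C(1+s)\delta^4,
\]
so $s\le CD^{-2}$. Thus a line with direction $W_z$ meets $Y_z$ in a parameter set of length at most $CD^{-2}$. If it meets $Y_z$ at all, it meets a set $\cF_z(A'')$, with $A''$ fixed, in length at least $1$. By Fubini's theorem and~\eqref{eq:sumz}, $\sum_z\vol Y_z\le CD^{-2}\delta^{2d}$.

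\emph{Nearby minimizers.} Let $Y$ be the set of the remaining $p\in\cF(\delta,A)$ with $t_\delta(p)<t$. Each of them is flat at a point within $D\delta$ of $\theta^{a(p)}$. For $s\ge0$, put $\Psi_s(p):=p+sW_{a(p),\delta}$. This map preserves the minimizer, so it is injective, and it increases the slack by exactly $s$. By~\eqref{eq:W}, $\Psi_s(Y)\subset\cF(\delta,C)$ for $s\le D^{-4}$.

We claim that $\Psi_s$ does not decrease volume. The map $a$ is semialgebraic. On an open set of full measure it is therefore $C^1$, and the set of free indices $\{i:0<a_i<1\}$ is locally constant. For a free index $i$, with $\gamma_i:=\delta^4/\ell_i^2$ regarded as a function of $a_i$,
\[
\partial W_{a,\delta}/\partial a_i=\gamma_i'\,(x_i-a_i)^2-2\gamma_i(x_i-a_i).
\]
The differential of $a$ annihilates constants and $(x_i-a_i)^2$, since adding positive multiples of these does not move the minimizer. The identity $\det(\mathrm{Id}+UV)=\det(\mathrm{Id}+VU)$ now shows that the Jacobian of $\Psi_s$ is $\det(\mathrm{Id}-2sH\Gamma)$. Here $H:=(\partial a_i/\partial b_j)$ and $\Gamma:=\operatorname{diag}(\gamma_i)\succ0$ are indexed by the free indices. Since $H$ is a principal submatrix of the Hessian of a concave function, the Jacobian is at least $1$. This proves the claim.

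The sets $\Psi_{jt}(Y)$, for integers $0\le j\le D^{-4}/t$, have disjoint ranges of slack and lie in $\cF(\delta,C)$. Hence $\vol Y\le CtD^4\delta^{2d}$. Since $D^{-2}=tD^4=t^{1/3}$, the lemma follows.
\end{proof}

\subsection{Upper bounds}

\begin{theorem}\label{th:upper}
Consider case (P), or case (S) with $m=2$. There is $C_0=C_0(n,m)$ such that, for all integers $R\ge1$,
\[
\PP(p-\pmin\notin\cK_{C_0R})\le CR^{-2d}.
\]
\end{theorem}

\begin{proof}
The polynomials $p-\pmin-tW_{a,\delta}$ with $p\in\cB$ and $0\le t\le1$ have bounded coefficients. Let $A$ be the corresponding constant of Lemma~\ref{le:FP}, and choose $A_1\ge2A$ so large that $\cB\subset\cF(1,A_1)$. For $1/R\le\delta\le1$ put $\tau:=C_1(R\delta)^{-27}$, where $C_1$ is a large constant.

Suppose that $p\in\cB$ satisfies
\begin{equation}\label{eq:good}
p\notin\cF(\delta,A_1),\qquad\tau\le1,\qquad t_\delta(p)\ge2\tau.
\end{equation}
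Let $a:=a(p)$ and $f:=p-\pmin-\tau W_{a,\delta}$. Then $f(a)=0$ and $f\ge(p-\pmin)/2$ on $Q$, so $\hat f$ is not $(\delta,A)$-flat. Lemmas~\ref{le:FP} and~\ref{le:approx} give $\sigma\in\cK_{20nR}$ with $\sigma(a)=0$ and $R^4\|f-\sigma\|_Q\le C(R\delta)^{-27}$. Both $f$ and $\sigma$ attain their minimum over $Q$ at $a$, so $\partial_i(f-\sigma)(a)=0$ whenever $0<a_i<1$. If $C_1$ is large enough, Lemma~\ref{le:absorb}, with degree $(20n+m)R$, gives
\begin{equation}\label{eq:final}
p-\pmin=\sigma+(f-\sigma+\tau W_{a,\delta})\in\cK_{C_0R},\qquad C_0:=6n(20n+m)+2.
\end{equation}

Now let $p\in\cB$ with $p-\pmin\notin\cK_{C_0R}$. Among the numbers $2^{-j}\in[1/R,1]$, let $\delta$ be the largest with $p\notin\cF(\delta,A_1)$. If there is none, let $\delta$ be the smallest of these numbers. In either case $p\in\cF(\delta,16A_1)$, because $\cF(2\delta,A_1)\subset\cF(\delta,16A_1)$. Since~\eqref{eq:good} fails, we have $R\delta\le C$ or $t_\delta(p)<2\tau$. By Lemmas~\ref{le:volume} and~\ref{le:slack}, the set of such $p$ with a given $\delta$ has probability at most
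\begin{equation}\label{eq:dyadic}
C\delta^{2d}(R\delta)^{-9}=CR^{-2d}(R\delta)^{2d-9}.
\end{equation}
As $2d\le8$, the sum over $\delta$ is at most $CR^{-2d}$.
\end{proof}

The last ingredient says that the preordering repairs almost all failures of the quadratic module, in every degree.

\begin{theorem}\label{th:littleo}
For all $n,m\ge2$, one has $\PP(p-\pmin\notin T_{C_0R})=o(R^{-4})$.
\end{theorem}

\begin{proof}
Put $\delta:=1/R$, use flatness with $d=2$, and call $p\in\cB$ \emph{bad} if $p-\pmin\notin T_{C_0R}$. Fix $\epsilon>0$. We discard three sets of bad polynomials, each of probability at most $\epsilon\delta^4$. The constants may now depend on $\epsilon$.
\begin{enumerate}[noitemsep,topsep=2pt,label={(\alph*)}]
\item A bad polynomial also fails in case (P). Discarding the tail of the series~\eqref{eq:dyadic}, we may assume $p\in\cF(\delta,A)$ for a fixed $A$.
\item By Lemma~\ref{le:slack}, we may assume $t_\delta(p)\ge2t$ for a fixed $t\in(0,1]$.
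\item Discarding the tail of the series in Lemma~\ref{le:volume}, we may assume that~\eqref{eq:cell} holds with bounded indices $j_i$.
\end{enumerate}
Boundedly many choices of $I$, of the nearer endpoints and of the $j_i$ remain. We treat one, say $I=\{1,2\}$ with $J_1,J_2\subset[0,C\delta^2]$; the others are handled in the same way.

Fix all coefficients except $b_1$ and $b_2$. By~\eqref{eq:osc}, the remaining bad pairs $(b_1,b_2)$ form a set of area at most $C\delta^4$. We show that, for almost every value of the fixed coefficients, this set is empty for all large $R$. Dominated convergence then gives the theorem, since $\epsilon$ is arbitrary.

The restriction of $p$ to the face $x_1=x_2=0$ does not depend on $b_1,b_2$. For almost every $b_3,\dots,b_n$, it has a unique minimizer, with nonzero multipliers for the active bounds and a positive definite Hessian in the free variables. This is the usual genericity of the optimality conditions, which follows from Sard's theorem on each face (cf.~\cite{Nie}). In angular terms, the Hessian in $\theta_3,\dots,\theta_n$ is positive definite there.

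Suppose that bad polynomials $p$ remain for a sequence $R\to\infty$. Put $a:=a(p)$, $f:=p-\pmin-tW_{a,\delta}$ and $x':=(x_1,x_2)$. By~\eqref{eq:cell} and (b), $W_{a,\delta}\le C\delta^4$ at some point with $\|x'\|\le C\delta^2$. By~\eqref{eq:W}, this forces $\|a'\|\le C\delta^2$, and so $\ell_1,\ell_2\le C\delta^2$. Hence there is a fixed $\kappa>0$ such that, on $Q$,
\[
f\ge tW_{a,\delta}\ge2\kappa\|x'-a'\|_2^2,\qquad f\ge(p-\pmin)/2.
\]
Along a subsequence, $p$ converges, $f\to f_0$ and $a\to a_0$. The two inequalities show that $a_0$ is the only zero of $f_0$ in $Q$ and is the minimizer on the face. They also show that $\hat f_0$ has a positive definite Hessian in $\theta_3,\dots,\theta_n$ at $\theta^{a_0}$.

We can therefore apply the splitting~\eqref{eq:split} to these $n-2$ variables in turn, on a fixed neighborhood of $\theta^{a_0}$ and with bounds independent of $R$. It writes $\hat f$ as a sum of $n-2$ squares of admissible functions and a remainder. The remainder is holomorphic and even in $\theta_1,\theta_2$, so it is a bounded holomorphic function $G(x')$ near $0$. It satisfies $G(a')=0$, and $G(x')\ge2\kappa\|x'-a'\|_2^2$ for small $x'\in\R_+^2$.

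Let $q$ be the Taylor polynomial of $G$ of order two at $a'$, minus $\kappa\|x'-a'\|_2^2$. Then
\[
G-q=(x'-a')^\top N(x')(x'-a'),\qquad N(x')=\kappa\,\mathrm{Id}+O(\|x'-a'\|),
\]
with $N$ symmetric and analytic. On a fixed neighborhood of $0$, Cholesky factorization writes $G-q$ as a sum of two smooth squares. Moreover, $q\ge0$ on a fixed small triangle $\{x'\in\R_+^2:x_1+x_2\le c\}$. Diananda's theorem decomposes $q$ as in~\eqref{eq:diananda}, in the barycentric coordinates of this triangle. Two of them are positive multiples of $\sin^2(\theta_i/2)$, and the third is positive near $0$.

Away from $a_0$ the polynomials $f$ are bounded below, and we take their square root. Gluing with two fixed even periodic cutoffs gives a $(1,A')$-decomposition of $\hat f$, with $A'$ independent of $R$. Lemma~\ref{le:approx}, used at scale $1$, gives $\sigma\in T_{20nR}$ with $\sigma(a)=0$ and $\|f-\sigma\|_Q=O(R^{-31})$. For large $R$, Lemma~\ref{le:absorb} absorbs $f-\sigma$ into $tW_{a,\delta}$, as in~\eqref{eq:final}. So $p$ is not bad, a contradiction.
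\end{proof}

\paragraph{Proof of Theorems~\ref{th:put} and~\ref{th:sch}.}
Since $\PP(\pmin>0)$ is a positive constant, all lower bounds follow from Lemma~\ref{le:lower}. The upper bounds on the probability of inexactness are Theorems~\ref{th:upper} and~\ref{th:littleo} with $R:=\lfloor r/C_0\rfloor$.

By Theorem~\ref{th:worst}, both errors are at most $Cr^{-4}$ on $\cB$ for large $r$. This bound can also be read off from the lemmas above. Indeed, for $\delta=1/R$ and $f:=p-\pmin+2A\delta^4$, the function $\hat f$ is not $(\delta,A)$-flat. Lemma~\ref{le:FP} and the proof of Lemma~\ref{le:approx}, without the corrections $k_j$, approximate $f$ within $CR^{-4}$ by an element of $M_{20nR}$, and Lemma~\ref{le:bounded} absorbs the difference. Hence each mean error is at most $Cr^{-4}$ times the probability of inexactness.

Finally, fix the nonconstant coefficients of $p$. The constant terms for which $\pmin>0$ and $p$ has no degree $r$ certificate form an interval whose length is the error. So the probability of this event is at most the mean error, which gives the remaining upper bounds.\qed

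\end{document}
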